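# WHAT THE SEQUENTIAL STRICT SHATTER DIMENSION MEASURES: UNIFORM ENTROPY AND LEARNING FROM THRESHOLD QUERIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential strict shatter dimension $s^\epsilon$ was introduced by Lee and colleagues as a tool for covering classes of log-likelihoods. We ask what it measures, and give two answers that need neither boundedness nor convexity of the class. First, $s^\epsilon$ equals, up to absolute constants, the uniform packing entropy in measure at the same scale $\epsilon$. Second, it governs distribution-free learning when each random point allows a single comparison of the target with a threshold. For $1\le s^\epsilon<\infty$ and countably supported distributions, $O_\eta((s^\epsilon+\log(1/\beta))/\delta)$ points suffice for accuracy $(1+\eta)\epsilon/2$ outside a set of probability $\delta$, with confidence $1-\beta$. For accuracy better than $\epsilon/2$ and $\delta,\beta\le1/4$, every class needs $\Omega(s^\epsilon)$ points, and a class whose functions all agree at some point needs $\Omega((s^\epsilon+\log(1/\beta))/\delta)$. Neither characterisation is possible with the fat-shattering dimension.

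## 1. Background

A class of log-densities is usually infinite and unbounded, so the usual route from Sauer's lemma to a generalisation bound is closed to it. To reopen this route, [Lee et al., 2021, Section 7.1] define a dimension in which the shattered points are fixed in advance, while the threshold at each point may depend on the signs chosen earlier. They derive a recursion for covering numbers and judge it too crude to be useful. They leave open how to compute the dimension and how to get an explicit bound from it (their Problems 6 and 7).

We ask whether this dimension is the right answer to some other question. Its definition suggests one. The points are outside our control, the thresholds are adaptive, and each point yields one bit. This is the position of a seller who posts a price to each arriving customer and sees only whether the customer buys.

Let $s$ be the dimension of a real-valued class $\mathcal F$ at scale $\epsilon$, and suppose $1\le s<\infty$. Distributions are countably supported throughout. We prove the following.

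1. **Covering (Theorem 3.3).** On any $m$ points, $\mathcal F$ splits into $\exp(O(s\log^2(2+m/s)))$ parts, within each of which functions differ by less than $\epsilon$. The range of $\mathcal F$ plays no role.
2. **Entropy (Theorem 4.1).** Consider subsets of $\mathcal F$ whose members pairwise differ by at least $\epsilon$ with probability at least $1/8$. The logarithm of their largest size, over all distributions, is $\Theta(s)$.
3. **Learning (Theorems 5.1 and 6.6).** With one threshold query per random point, $O_\eta((s+\log(1/\beta))/\delta)$ points suffice for accuracy $(1+\eta)\epsilon/2$, error probability $\delta$ and confidence $1-\beta$. For accuracy better than $\epsilon/2$ and $\delta,\beta\le 1/4$, this order is necessary for every class whose functions agree at some point. For an arbitrary class, $s/12$ points are necessary.

The third item is the main result. For $\{0,1\}$-valued classes its rate is the optimal PAC rate of [Hanneke, 2016].

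Earlier entropy bounds use the fat-shattering dimension. Let $d$ be its value at scale $\epsilon$ for a class with values in $[-1,1]$.

- The $L^2$ entropy at radius $C\epsilon$ is $O(d\log(2/\epsilon))$ [Mendelson and Vershynin, 2003]. The logarithm and the boundedness can be dropped if the dimension decays regularly with the scale [Rudelson and Vershynin, 2006].
- At radius $\epsilon/2+\eta$, the sup-norm entropy on $m$ points is $O(d\log(1/\eta)\log^2m)$ [Aiyer et al., 2026].
- At the same radius, the $L^2$ entropy is $O(d\log^3(1/\eta))$ [Alon et al., 2026].

Each of these loses something in the scale, and each needs a bounded range or regularity. Theorem 4.1 concerns entropy in measure rather than in $L^2$. For that quantity it is two-sided for every class, with no loss of scale.

Threshold queries on general classes were studied by [Liu et al., 2021]. They bound the regret against adversarial points by $O(d^2)$, where $d$ is a covering dimension. For discrete labels, PAC learning from one-bit feedback is studied in [Hanneke et al., 2026] and [Hutton et al., 2026]. We know of no earlier matching bounds for general real-valued classes.

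The closest relative of the dimension is the level-constrained Littlestone dimension of [Hanneke et al., 2024]. It has fixed points and adaptive labels, but no order or margin on the labels. Further credits are given where the ideas are used.

## 2. Setup

Let $\mathcal F$ be a nonempty family of functions $K\to\mathbb R$. Distributions on $K$ have countable support, so no measurability question arises. The letter $C$ denotes absolute constants, and $\log$ is the natural logarithm.

**Definition 2.1** ([Lee et al., 2021, Definition 7.4]). A sequence $x_1,\dots,x_s\in K$ is *$\epsilon$-shattered* if there are thresholds $c(\sigma_1,\dots,\sigma_{k-1})\in\mathbb R$ and functions $f_\sigma\in\mathcal F$, for $\sigma\in\{-1,1\}^s$, such that
$$\sigma_k\big(f_\sigma(x_k)-c(\sigma_1,\dots,\sigma_{k-1})\big)\ge\epsilon/2\qquad\text{for all }\sigma\text{ and }k.$$
The *sequential strict shatter dimension* $s^\epsilon(\mathcal F)$ is the supremum of such $s$.

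Points may repeat. If the thresholds may depend only on $k$, we get the fat-shattering dimension. Hence $\mathrm{fat}_\epsilon(\mathcal F)\le s^\epsilon(\mathcal F)$.

**Definition 2.2** (Learning from threshold queries). A distribution $p$ and a target $f\in\mathcal F$ are unknown. In round $t$ the learner receives an independent point $X_t\sim p$, chooses a number $c_t$, and is told whether $f(X_t)\ge c_t$. It may use the past and its own coins. Finally it outputs some $h:K\to\mathbb R$. Put
$$e_r(h)=p\{x:|h(x)-f(x)|>r\}.$$
Let $n_{\mathcal F}(r,\delta,\beta)$ be the least number of rounds in which some learner achieves $e_r(h)\le\delta$ with probability at least $1-\beta$, for all $p$ and $f$.

We call $\mathcal F$ *anchored* if all its functions agree at some point $x_0$. Linear functions are anchored at $0$. Another example is the class $\{\log h(\cdot)-\log h(x_0):h\in\mathcal H\}$ of log-likelihood ratios of positive densities. Its envelope is the hypothesis distance $d_{\mathcal H}(\cdot,x_0)$ of [Lee et al., 2021].

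**Remark 2.3.** Suppose $x$ occurs $k$ times in an $\epsilon$-shattered sequence. Fix the signs at all other positions to be $+1$. Any two of the resulting $2^k$ sign vectors first differ at an occurrence of $x$, where they share a threshold. So the values $f_\sigma(x)$ are pairwise at least $\epsilon$ apart, and the all-plus vector gives the largest.

**Example 2.4.** On a domain of $d$ points, the classes $\{0,b\}^d$ and $[0,b]^d$ have the same fat-shattering dimension at every scale. For $\epsilon\le b$, Remark 2.3 and binary search at each point give
$$s^\epsilon(\{0,b\}^d)=d,\qquad s^\epsilon([0,b]^d)=d\lfloor\log_2(1+b/\epsilon)\rfloor.$$
Adding an anchor changes neither value. So the quantities characterised below are not determined by the fat-shattering dimensions, even at all scales together.

**Example 2.5.** For $\sigma\in\{-1,1\}^{\mathbb N}$ and $k\ge1$, let
$$f_\sigma(k)=\frac{\sigma_k}2+\sum_{j<k}3^{-j}\sigma_j\in(-1,1).$$
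Taking the sums as thresholds shows that $s^1=\infty$.

If $f_\sigma(k)\ge f_\tau(k)+1$, then $\sigma_k=1$, $\tau_k=-1$, and the sum for $\sigma$ is at least the sum for $\tau$. Thus $\sigma$ comes after $\tau$ lexicographically. No two functions can therefore each exceed the other by $1$ somewhere, and $\mathrm{fat}_1=1$.

## 3. A Sauer's Lemma without a Range

Fix $\epsilon>0$ and $x_1,\dots,x_m\in K$. Call $A\subseteq\mathcal F$ *narrow* on a list of points if $|f(x)-g(x)|<\epsilon$ for all $f,g\in A$ and all $x$ in the list. One function from each part of a narrow partition gives an $\epsilon$-cover in the sense of [Lee et al., 2021]. Midpoints give a cover by closed balls of radius $\epsilon/2$.

Define
$$B(m,L)=\sum_{\substack{k\in\mathbb Z_{\ge0}^m\\k_1+\dots+k_m\le L}}2^{k_1+\dots+k_m}.$$
Then $B(m,-1)=0$, and $B(0,L)=1$ for $L\ge0$. Separating the terms with $k_1=0$ gives
$$B(m,L)=B(m-1,L)+2B(m,L-1)\qquad(m\ge1,\ L\ge0).\tag{3.1}$$

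We use a potential that is superadditive under splitting, as in [Alon et al., 1997] and [Mendelson and Vershynin, 2003]. We halve it as in [Alon et al., 2021] and [Hanneke et al., 2024]. To remove the range, the potential counts branching patterns and forgets where the thresholds lie. For integer values these patterns are closely related to the lex game of [Felszeghy et al., 2006].

For finite $A,A'\subseteq\mathcal F$, write $A\prec_iA'$ if $f(x_i)+\epsilon\le f'(x_i)$ for all $f\in A$ and $f'\in A'$. Define sets $W_i(A)$ of words of positive integers by downward induction on $i$:

- $W_{m+1}(A)$ consists of the empty word if $A\neq\emptyset$, and is empty otherwise.
- $(r,w)\in W_i(A)$ if $A$ has subsets $A_1\prec_i\dots\prec_iA_r$ with $w\in W_{i+1}(A_l)$ for every $l$.

Let $\Phi_i(A)=|W_i(A)|$. This is finite and monotone in $A$, and it is positive exactly when $A\ne\emptyset$. Taking $r=1$ shows that $\Phi_{i+1}(A)\le\Phi_i(A)$.

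**Lemma 3.1.** *Let $A\subseteq\mathcal F$ be finite and $s=s^\epsilon(\mathcal F)<\infty$.*

*(a) If $A',A''\subseteq A$ and $A'\prec_iA''$, then $\Phi_i(A')+\Phi_i(A'')\le\Phi_i(A)$.*

*(b) $\Phi_1(A)\le B(m,s)$.*

*Proof.* (a) Let $r_A(w)$ be the largest $r$ with $(r,w)\in W_i(A)$, or $0$ if there is none. Then $\Phi_i(A)=\sum_wr_A(w)$. Concatenating chains gives $r_{A'}(w)+r_{A''}(w)\le r_A(w)$.

(b) Let $(w_i,\dots,w_m)\in W_i(A)$ and $k_j=\lfloor\log_2w_j\rfloor$. We claim that $A$ shatters the sequence that lists $x_i$ exactly $k_i$ times, then $x_{i+1}$ exactly $k_{i+1}$ times, and so on.

Keep $2^{k_i}$ sets of the chain, and let the first $k_i$ signs perform a binary search among them. At each step, put the threshold $\epsilon/2$ above the largest value at $x_i$ in the lower half of the remaining sets. One set $A_l$ is left at the end, and we continue inside it by downward induction on $i$. This proves the claim.

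Thus every $w\in W_1(A)$ has $\sum_jk_j\le s$. Exactly $2^k$ positive integers $u$ satisfy $\lfloor\log_2u\rfloor=k$, and the bound follows. □

**Lemma 3.2.** *Let $A$ be finite and $L\ge-1$ an integer. If $\Phi_i(A)<2^{L+1}$, then $A$ can be partitioned into at most $B(m+1-i,L)$ sets that are narrow on $x_i,\dots,x_m$.*

*Proof.* We use induction on $(m+1-i)+L$. If $L=-1$, then $A$ is empty. If $i=m+1$, one set suffices. If $\Phi_i(A)<2^L$, apply the statement for $L-1$.

Otherwise, let $a$ be the smallest value taken at $x_i$ such that $\Phi_i(\{f\in A:f(x_i)\le a\})\ge2^L$. Split $A$ into
$$A_-=\{f(x_i)<a\},\qquad A_0=\{a\le f(x_i)<a+\epsilon\},\qquad A_+=\{f(x_i)\ge a+\epsilon\}.$$
Minimality of $a$ gives $\Phi_i(A_-)<2^L$. Lemma 3.1(a) gives $\Phi_i(A_+)\le\Phi_i(A)-2^L<2^L$. The set $A_0$ is narrow at $x_i$, and $\Phi_{i+1}(A_0)<2^{L+1}$. Apply the induction hypothesis to the three sets and use (3.1). □

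Let $N(m)$ be the least $N$ such that, on any $m$ points, $\mathcal F$ has a partition into at most $N$ narrow sets.

**Theorem 3.3.** *Let $s=s^\epsilon(\mathcal F)$ and $m\ge1$. Then $N(m)\ge2^{\min(m,s)}$. If $1\le s<\infty$, then*
$$\log_2N(m)\le s\,\log_2^2\!\big(2e(1+m/s)\big).$$

*Proof.* The functions $f_\sigma$ of a shattered sequence lie in different narrow sets. This gives the lower bound.

A narrow partition is a colouring of a graph on $\mathcal F$. By the De Bruijn–Erdős compactness theorem, it suffices to treat finite subsets of $\mathcal F$. For these, Lemmas 3.1 and 3.2 give at most $B(m,L)$ parts, where $L=\lfloor\log_2B(m,s)\rfloor\ge1$.

The function $\psi(u)=u\log_2(2e(1+m/u))$ is increasing and satisfies $\psi(u)\ge u$. For integers $u\ge1$ we have $B(m,u)\le2^u\binom{m+u}u\le2^{\psi(u)}$. Therefore
$$\log_2N(m)\le\psi(L)\le\psi(\psi(s))\le\psi(s)\log_2\!\big(2e(1+m/s)\big).\qquad\square$$

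This answers Problem 7 of [Lee et al., 2021]. For every class and every scale, $N(m)$ is either always at least $2^m$ or at most quasi-polynomial. Example 2.5 shows that $\mathrm{fat}_\epsilon$ does not decide between these cases, even for bounded classes.

**Remark 3.4.** The exponent $2$ cannot be lowered. By [Alon et al., 2021], there are partial binary classes of VC dimension $1$ on $m$ points whose members cannot be completed using fewer than $m^{(\log m)^{1-o(1)}}$ total functions. Encode the undefined value as $1/2$. Then $s^1=1$, and each narrow set has a common completion.

For integer values we get an exact result.

**Proposition 3.5.** *If $\mathcal F\subseteq\mathbb Z^m$ and $s^1(\mathcal F)\le s$, then $|\mathcal F|\le B(m,s)$. This is attained for all $m\ge1$ and $s\ge0$.*

*Proof.* Let $A\subseteq\mathcal F$ be finite, and put $A_y=\{f\in A:f(x_i)=y\}$. Lemma 3.1(a) gives $\Phi_i(A)\ge\sum_y\Phi_{i+1}(A_y)$. By induction $|A|\le\Phi_1(A)\le B(m,s)$.

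The class $\{w\in\mathbb Z_{\ge1}^m:\sum_i\lfloor\log_2w_i\rfloor\le s\}$ has $B(m,s)$ members. Suppose it shatters a sequence containing coordinate $i$ exactly $k_i$ times. By Remark 2.3, the all-plus function has $w_i\ge2^{k_i}$ for every $i$. Hence $\sum_ik_i\le s$. □

## 4. Entropy in Measure

Let $D(\epsilon,\delta)$ be the supremum of $\log|P|$ over all distributions $p$ and all finite $P\subseteq\mathcal F$ such that
$$p\{x:|f(x)-g(x)|\ge\epsilon\}\ge\delta\qquad\text{for all distinct }f,g\in P.$$

**Theorem 4.1.** *For every class $\mathcal F$, every $\epsilon>0$ and every $0<\delta\le1/8$,*
$$\tfrac1{32}\,s^\epsilon(\mathcal F)\le D(\epsilon,\delta)\le C\,s^\epsilon(\mathcal F)\log^2(1/\delta).$$

*Proof.* For the lower bound, take a shattered sequence of length $s\ge1$, and let $p$ be its empirical distribution. Draw $\sigma$ and $\tau$ independently and uniformly. At step $k$, compare their two thresholds, breaking ties in favour of $\sigma$. Let $Z_k=1$ if the vector with the higher threshold has $k$-th sign $+1$ and the other has $k$-th sign $-1$. Otherwise let $Z_k=0$.

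Given the earlier signs, $Z_k=1$ with probability $1/4$. So the $Z_k$ are independent. Moreover, $Z_k=1$ implies $|f_\sigma(x_k)-f_\tau(x_k)|\ge\epsilon$.

Join two sign vectors if their functions are $\epsilon$ apart at fewer than $s/8$ indices. By Hoeffding's inequality, $\sigma$ and $\tau$ are equal or joined with probability at most $e^{-s/32}$. Turán's theorem gives an independent set of size at least $e^{s/32}$, which is the required $P$.

For the upper bound we sample as in [Dudley, 1978]. We may assume that $1\le s=s^\epsilon(\mathcal F)<\infty$ and $H=\log|P|>0$. Draw $m=\lceil2H/\delta\rceil\le3H/\delta$ points from $p$. Since $\binom{|P|}2e^{-\delta m}<1$, there is an outcome in which every pair from $P$ is $\epsilon$ apart at some sampled point. Thus $|P|\le N(m)$.

By Theorem 3.3, $y=H/s$ satisfies
$$y\le C\log^2(2+y/\delta)\le2C\log^2(2+y)+2C\log^2(1/\delta).$$
This forces $y=O(\log^2(1/\delta))$. □

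**Remark 4.2.** For partial binary classes, a covering bound with the same $\log^2(1/\delta)$ appears in [Alon et al., 2026].

For $\mathcal F\subseteq[-1,1]^K$ and $\epsilon\le1$, our lower bound and [Mendelson and Vershynin, 2003] give $s^\epsilon\le C\,\mathrm{fat}_{\epsilon/C}\log(2/\epsilon)$. So $s^\epsilon$ records how much of this logarithm a given class really pays for entropy in measure.

## 5. Lower Bound for Threshold Queries

**Theorem 5.1.** *Let $s=s^\epsilon(\mathcal F)\ge1$, $r<\epsilon/2$ and $0<\delta,\beta\le1/4$. Then $n_{\mathcal F}(r,\delta,\beta)\ge s/12$. If $\mathcal F$ is anchored, then*
$$n_{\mathcal F}(r,\delta,\beta)\ge\frac{s+\log(1/\beta)}{72\,\delta}.$$
*Both bounds hold even if the learner knows $p$ and may ask any yes/no question about $f(X_t)$.*

*Proof.* It suffices to work with a shattered sequence of finite length $s$. Let $q$ be its empirical distribution, and let the target be $f_\sigma$ with $\sigma$ uniform.

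Fix any function $h$. Whatever the earlier signs are, one of the two values of $\sigma_k$ forces $|h(x_k)-f_\sigma(x_k)|\ge\epsilon/2$. The number of such indices therefore dominates a $\mathrm{Bin}(s,1/2)$ variable. By Hoeffding's inequality,
$$\mathbb P_\sigma\big(q\{|h-f_\sigma|>r\}\le1/4\big)\le e^{-s/8}.\tag{5.1}$$

Take $p=q$ and a learner with $n$ rounds. Given the points and the coins, it has at most $2^n$ possible outputs. So $3/4\le2^ne^{-s/8}$, which gives $n\ge s/6-1$. Also $n\ge1$, because no output is within $r$ of two values that are $\epsilon$ apart. Together these give $n\ge s/12$.

Now let $x_0$ be an anchor. As in [Ehrenfeucht et al., 1989], we make the informative points rare. Let $p$ put mass $1-4\delta$ on $x_0$ and spread the rest according to $q$. Answers at $x_0$ do not depend on the target. If $M$ points differ from $x_0$, there are at most $2^M$ possible outputs. By (5.1),
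$$3/4\le\mathbb E[2^M]\,e^{-s/8}\le e^{4\delta n-s/8}.\tag{5.2}$$

Next let $p$ put mass $2\delta$ on $x_1$ and the rest on $x_0$. Take two targets that are $\epsilon$ apart at $x_1$. If $x_1$ is never drawn, the output fails for at least one of them. Hence
$$\beta\ge\tfrac12(1-2\delta)^n\ge\tfrac12e^{-4\delta n},$$
and so $4\delta n\ge\frac12\log(1/\beta)\ge\log2$. With (5.2), this gives $s\le64\delta n$ and $\log(1/\beta)\le8\delta n$. □

**Remark 5.2.** Some assumption is needed for the factor $1/\delta$. Constant functions with values in $[0,b]$ are learned by binary search, at a cost that does not depend on $\delta$.

## 6. Upper Bound for Threshold Queries

By scaling, take $\epsilon=1$. Throughout this section, $1\le s=s^1(\mathcal F)<\infty$ and $0<\beta\le1/4$. Write $\Lambda=s+\log(1/\beta)$. Every subroutine uses fresh points, so its input may depend on all earlier rounds.

We first reach constant error in $O(\Lambda)$ rounds. We then halve the error repeatedly by filtering, in the spirit of [Schapire, 1990]. Two obstacles arise.

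- Testing whether the current hypothesis is wrong at a point uses up that point's only query. We therefore learn the region of error, which tells us where to spend later queries.
- This region can be learned only up to a margin, so each halving coarsens the accuracy. We restore the accuracy after each halving by a bisection carried out at all points at once.

### 6.1. Constant error

**Lemma 6.1.** *In $C\Lambda$ rounds, a learner can output $h$ such that $e_4(h)\le1/10$ with probability at least $1-\beta$.*

*Proof.* Put $\kappa=1/320$.

*Stage 1: a finite list of candidates.* Observe $m$ points and ignore the answers. Partition $\mathcal F$ into at most $N(m)$ sets that are narrow on these points. Let $G$ contain one function from each set, and let $g^*\in G$ come from the set containing $f$.

If $e_3(g^*)>\kappa$, then the following event occurs:

> $\mathcal E$: some $g\in\mathcal F$ has $|g-f|<1$ on the sample and $e_3(g)>\kappa$.

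We bound $\mathbb P(\mathcal E)$ by double sampling. Suppose $\kappa m\ge8$, and draw a second sample of size $m$. Given a first sample in $\mathcal E$ and such a $g$, Chernoff's bound shows that with probability at least $1/2$, at least $\kappa m/2$ of the new points have $|g-f|>3$.

Pair the $i$-th points of the two samples, and condition on the unordered pairs. Fix a narrow partition on these $2m$ points, with at most $N(2m)$ representatives. The representative $\tilde g$ of $g$ has $|\tilde g-f|<2$ on the whole first sample, and $|\tilde g-f|>2$ at $\kappa m/2$ or more points of the second. For a fixed $\tilde g$, random ordering within the pairs produces this with probability at most $2^{-\kappa m/2}$. Hence
$$\mathbb P(\mathcal E)\le2N(2m)\,2^{-\kappa m/2}.$$
By Theorem 3.3, we can choose $m=O(\Lambda)$ so that this is at most $\beta/2$ and $\log|G|\le m$. From now on, condition on a first sample with $e_3(g^*)\le\kappa$.

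*Stage 2: weighted medians.* We adapt the weighted majority algorithm [Littlestone and Warmuth, 1994]. Give each $g\in G$ weight $1$. In round $t=1,\dots,T$, let $h_t(x)$ be a weighted median of the values $g(x)$. On receiving $X_t$, toss a fair coin.

- On heads, use the threshold $h_t(X_t)+4$. If $f(X_t)$ is at least this, halve the weights of all $g$ with $g(X_t)\le h_t(X_t)$.
- On tails, use the threshold $h_t(X_t)-4$. If $f(X_t)$ is below this, halve the weights of all $g$ with $g(X_t)\ge h_t(X_t)$.

Let $U$ be the number of updates. Let $V$ be the number of rounds with $|g^*(X_t)-f(X_t)|>3$. Each update multiplies the total weight by at most $3/4$, and $g^*$ loses weight only in rounds counted by $V$. Thus $2^{-V}\le|G|(3/4)^U$, which gives
$$U\le4\log|G|+3V.$$

Given the past, round $t$ makes an update with probability at least $e_4(h_t)/2$. By the Azuma–Hoeffding inequality, except with probability $2e^{-2\kappa^2T}$,
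$$\tfrac12\sum_{t=1}^Te_4(h_t)\le U+\kappa T\qquad\text{and}\qquad V\le2\kappa T.$$
Choose $T=O(\Lambda)$ so that this probability is at most $\beta/2$ and $4\log|G|\le\kappa T$. Then the average of the $e_4(h_t)$ is at most $16\kappa$.

Output a pointwise median $h$ of $h_1,\dots,h_T$. Wherever $|h-f|>4$, the same holds for at least half of the $h_t$. So $e_4(h)\le32\kappa=1/10$. □

### 6.2. Comparison and bisection

A *partial class* is a subset of $\{-1,1,\star\}^K$, where $\star$ means undefined. Its VC dimension is the largest size of a set on which all $\pm1$ patterns occur. We recall the optimal PAC bound for such classes.

**Lemma 6.2** ([Aden-Ali et al., 2023, Section 2.4]). *Every partial class of VC dimension at most $d$ has a learning rule with the following property. Let $\phi$ belong to the class, and let $\nu$ be concentrated on $\{\phi\ne\star\}$. From $M\ge1$ independent points drawn from $\nu$ and labelled by $\phi$, the rule produces $b:K\to\{-1,1\}$ such that*
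$$\nu\{b\ne\phi\}\le C\,\frac{d+\log(2/\beta)}M$$
*with probability at least $1-\beta$.*

The passage from real-valued to partial classes goes back to [Bartlett and Long, 1998]. Here we must also produce valid labels from single queries, without knowing which points lie within the margin.

**Lemma 6.3** (Comparison). *Let $c:K\to\mathbb R$ and $0<\alpha<1$. In $C\Lambda/\alpha$ rounds, a learner can output $b:K\to\{-1,1\}$ such that, with probability at least $1-\beta$, the following hold outside a set of $p$-measure at most $\alpha$:*
$$b(x)=1\ \Rightarrow\ f(x)\ge c(x)-\tfrac12,\qquad b(x)=-1\ \Rightarrow\ f(x)\le c(x)+\tfrac12.$$

*Proof.* For $g\in\mathcal F$, let $\phi_g$ be $1$ where $g\ge c+\frac12$, be $-1$ where $g<c-\frac12$, and be $\star$ elsewhere. This partial class has VC dimension at most $\mathrm{fat}_1(\mathcal F)\le s$. Put $S=\{\phi_f\neq\star\}$. The implications can fail only at points of $S$ where $b\ne\phi_f$. So we may assume $p(S)>\alpha$.

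In each of $n$ rounds, toss a fair coin.

- On heads, use the threshold $c(X_t)+\frac12$. Keep $X_t$ with label $1$ if $f(X_t)$ is at least this.
- On tails, use the threshold $c(X_t)-\frac12$. Keep $X_t$ with label $-1$ if $f(X_t)$ is below this.

Each point of $S$ is kept with probability $1/2$, and no other point is kept. Given their number $M$, the kept points are independent with law $p(\cdot\mid S)$, and they are labelled by $\phi_f$.

By Chernoff's bound, $M\ge np(S)/4$ except with probability $e^{-n\alpha/16}$. Apply Lemma 6.2 with failure probability $\beta/2$. It gives
$$p\big(S\cap\{b\ne\phi_f\}\big)\le p(S)\,\frac{C\Lambda}M\le\frac{4C\Lambda}n.$$
A suitable $n=O(\Lambda/\alpha)$ completes the proof. □

Repeated halving of a radius by means of partial classes is used to build covers in [Alon et al., 2026]. We need a version for the learner.

**Lemma 6.4** (Bisection). *Let $h_0:K\to\mathbb R$ and $R>0$. For $j=1,\dots,k$, let $b_j$ be the output of Lemma 6.3 with $c=h_{j-1}$, and put $h_j=h_{j-1}+2^{-j}R\,b_j$. If all $k$ comparisons succeed, then*
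$$e_{1/2+2^{-k}R}(h_k)\le e_{1/2+R}(h_0)+k\alpha.$$

*Proof.* Take $x$ outside the $k$ exceptional sets, and suppose that $|f-h_{j-1}|\le\frac12+2^{1-j}R$ at $x$. If $b_j(x)=1$, then $f-h_{j-1}$ lies in $[-\frac12,\frac12+2^{1-j}R]$ at $x$. Hence $|f-h_j|\le\frac12+2^{-j}R$ there. The case $b_j(x)=-1$ is symmetric. Induction on $j$ finishes the proof. □

### 6.3. Resulting bound

**Lemma 6.5** (Halving the error). *Let $0<\gamma\le1$, and suppose $h$ with $e_1(h)\le\gamma$ is given. In $C\Lambda/\gamma$ rounds, a learner can output $h'$ such that $e_1(h')\le\gamma/2$ with probability at least $1-\beta$.*

*Proof.* Put $\alpha=\gamma/20$. We use five comparisons, one run of Lemma 6.1 and one Chernoff bound. Each is given failure probability $\beta/7$, and we argue on the event that none fails.

*Locate the errors.* Apply Lemma 6.3 to $c=h+2$ and to $c=h-2$, obtaining $b^+$ and $b^-$. Let
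$$E=\{b^+=1\}\cup\{b^-=-1\}.$$
Outside a set of measure $2\alpha$, points of $E$ have $|f-h|\ge3/2$, and points not in $E$ have $|f-h|\le5/2$. In particular,
$$p(E)\le\gamma+2\alpha=1.1\gamma.$$

*Relearn on $E$.* The learner can recognise the points of $E$ without a query. For $C\Lambda/\gamma$ rounds, pass these points to the learner of Lemma 6.1 and ignore the others. If $p(E)>\gamma/10$, Chernoff's bound supplies the required $O(\Lambda)$ points from $p(\cdot\mid E)$.

Let $g$ equal that learner's output on $E$, and equal $h$ elsewhere. If too few points arrived, let $g=h$. The set $E\cap\{|g-f|>4\}$ has measure at most $p(E)/10$ when $p(E)>\gamma/10$, and at most $\gamma/10$ otherwise. In both cases,
$$e_4(g)\le0.11\gamma+2\alpha=0.21\gamma.$$

*Restore the accuracy.* Apply Lemma 6.4 with $h_0=g$, $R=4$ and $k=3$. Its output $h'$ satisfies
$$e_1(h')\le e_{9/2}(g)+3\alpha\le0.36\gamma.\qquad\square$$

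**Theorem 6.6.** *Let $\mathcal F$ be any class with $1\le s^\epsilon(\mathcal F)<\infty$. For $0<\eta<1$ and $0<\delta,\beta\le1/4$,*
$$n_{\mathcal F}\Big((1+\eta)\frac\epsilon2,\ \delta,\ \beta\Big)\le C\log^3\!\Big(\frac2\eta\Big)\,\frac{s^\epsilon(\mathcal F)+\log(1/\beta)}\delta.$$

*Proof.* Take $\epsilon=1$ and $J=\lceil\log_2(2/\delta)\rceil$. Start from $h=0$, for which $e_1(h)\le1$. For $j=1,\dots,J$, apply Lemma 6.5 with $\gamma=2^{1-j}$ and failure probability $2^{j-J-2}\beta$. Except with probability $\beta/2$, the result has $e_1(h)\le\delta/2$. The number of rounds is at most
$$C\sum_{j=1}^J2^j(\Lambda+J-j+2)=O(2^J\Lambda)=O(\Lambda/\delta).$$

Finally, apply Lemma 6.4 with $R=1/2$, $k=\lceil\log_2(1/\eta)\rceil$ and $\alpha=\delta/(2k)$. Give each comparison failure probability $\beta/(2k)$. The output has $e_{(1+\eta)/2}\le\delta$, and this step takes $O(k^2(\Lambda+\log2k)/\delta)$ rounds. □

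**Problem 1.** Can one take $\eta=0$ in Theorem 6.6, with an absolute constant? Theorems 3.3 and 4.1 need no such slack.

**Problem 2.** What determines the dependence on $\delta$ for a class without an anchor? Our bounds then match only for constant $\delta$ and $\beta$.

## 7. Full Example: Gaussian Location Hypothesis

Let $K$ be the closed unit ball of $\mathbb R^d$, and let $h_w$ be the density of $\mathcal N(w,I_d)$ with $\|w\|\le1$. Then
$$\log h_w(x)-\log h_w(0)=\langle w,x\rangle-\|x\|^2/2.$$
Adding a fixed function changes neither the dimension nor the sample complexity. So we work with the anchored class $\mathcal F=\{\langle w,\cdot\rangle:\|w\|\le1\}$. The next result is a calculation of the kind requested in Problem 6 of [Lee et al., 2021]. We write $\asymp$ for equality up to absolute constant factors.

**Proposition 7.1.** *For $0<\epsilon\le1$,*
$$s^\epsilon(\mathcal F)\asymp\min\{d,\epsilon^{-2}\}\,\log\Big(2+\frac1{\epsilon\sqrt d}\Big).$$

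*Proof.* Let $k=\min\{d,\lfloor\epsilon^{-2}\rfloor\}$. On $k$ basis vectors, $\mathcal F$ contains the box $[-k^{-1/2},k^{-1/2}]^k$. Example 2.4 gives
$$s^\epsilon\ge k\Big\lfloor\log_2\Big(1+\frac2{\epsilon\sqrt k}\Big)\Big\rfloor,$$
which is the lower bound.

For the upper bound, take a shattered sequence of length $s$. Sum the inequalities in Definition 2.1 and average over $\sigma$. The thresholds cancel, because each is independent of the sign that multiplies it. Thus
$$\frac{s\epsilon}2\le\mathbb E\Big\|\sum_j\sigma_jx_j\Big\|\le\sqrt s,$$
and $s\le4\epsilon^{-2}$. This settles the case $d\ge\epsilon^{-2}$.

For the other case, let $\Sigma=\frac1s\sum_jx_jx_j^T$, so that $\operatorname{tr}\Sigma\le1$. Put $\rho=\epsilon/\sqrt8$. The proof of Theorem 4.1 gives at least $e^{s/32}$ points of $\Sigma^{1/2}K$ at mutual distances at least $\rho$. The open balls of radius $\rho/2$ around them are disjoint and lie in $\sqrt2\,(\Sigma+\rho^2I/4)^{1/2}K$. Comparing volumes and using the AM–GM inequality,
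$$e^{s/32}\le2^{d/2}\det\Big(I+\frac{4\Sigma}{\rho^2}\Big)^{1/2}\le\Big(2+\frac{64}{\epsilon^2d}\Big)^{d/2}.\qquad\square$$

**Corollary 7.2.** *For this class and $0<r,\delta,\beta\le1/4$,*
$$n_{\mathcal F}(r,\delta,\beta)\asymp\frac1\delta\left(\min\{d,r^{-2}\}\,\log\Big(2+\frac1{r\sqrt d}\Big)+\log\frac1\beta\right).$$

*Proof.* Apply Theorem 5.1 with $\epsilon=3r$, and Theorem 6.6 with $\epsilon=3r/2$ and $\eta=1/3$. Then use Proposition 7.1. □

The fat-shattering dimension of this class is at most $d$ at every scale, so it misses the logarithmic factor as $r\to0$.
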